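# Limits on Comparing Neyman-Pearson Learning Rules Across Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

Scott proposed a scalar score for Neyman-Pearson (NP) classification at level $\alpha$, partly so that learning rules could be compared over many datasets. We determine how well this can be done, for $\alpha\le 1/2$, by any performance measure that is continuous, is minimized by the optimal NP classifier, and equals the false negative rate when the constraint is met. Suppose that each of $m$ datasets has $t$ class 0 examples beyond those used for training, and that the goal is to estimate the average score of the $m$ trained classifiers. The evaluator knows the learning rule and may reuse all the data. Errors are worst case over rules and distributions.

No such measure can be estimated consistently as $m\to\infty$. The smallest possible limiting error is exactly $\frac12\max_s(\tanh s/\cosh ts)^2$, which is $1/8$ for leave-one-out and asymptotic to $0.2196\ldots/t^2$. For Scott's score the limiting error is at least of order $\min\{1,1/(t\sqrt\alpha)\}$. We also find the smallest possible error for every finite $m$, up to universal constants. When $\log(em)\le\alpha t$ and class 1 examples are plentiful, it is $(\alpha t)^{-1/2}(\log em)^{-3/2}$, and Scott's score is worse by a factor of order at least $\log(em)$.

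## 1 Introduction

An NP classifier should have a small false negative rate $R_1$ while keeping its false positive rate $R_0$ below a level $\alpha$. To rank classifiers by one number, Scott [1] introduced the *NP score*

$$\mathcal E(f)=\frac1\alpha\,(R_0(f)-\alpha)_+ + R_1(f). \tag{1}$$

He showed that the optimal classifier $f^*_\alpha$ minimizes it, and he bounded the error of its plug-in estimate on a test sample. One of his motives was the comparison of learning rules over a collection of datasets. This paper asks how accurate such a comparison can be, and how much a different score could improve it.

For the probability of misclassification the answer is simple. Hold-out estimates are unbiased, so their errors cancel across datasets, and $m$ datasets with $t$ test points each give accuracy $1/\sqrt{mt}$. More datasets can always make up for small test samples.

The NP score behaves differently. Take $t=1$, as in leave-one-out, and suppose there are no false negatives. In one scenario a rule always has $R_0=\alpha$. In another it has $R_0=0$ or $R_0=2\alpha$ with equal probability. The mean scores are $0$ and $1/2$, yet a held-out point is a false positive with probability $\alpha$ in both.

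There are two natural responses. The first is to use the data better. The evaluator knows the rule and holds the training sample, so it can retrain on other splits and examine how the classifiers vary. We show that in the worst case this does not reduce the limiting error at all. The two scenarios can be approximated as closely as desired by one rule and two sources of datasets that have exactly the same distribution.

The second response is to change the score. This helps, and we determine by how much. A score that is flat in $R_0$ below $\alpha$ must rise at a definite rate above $\alpha$, or else $f_\alpha^*$ would not minimize it. The best achievable accuracy is governed by how fast a polynomial can grow just outside an interval on which it is small. We obtain the exact optimum as $m\to\infty$ and the optimal order for all $m$, $t$ and $\alpha\le1/2$. Under every such score, additional datasets reduce the error caused by the false positive rate only by powers of $\log m$, and eventually stop reducing it.

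Earlier NP theory [2, 3, 4] concerns the accuracy of learning. Our tools come mostly from work on estimating nonsmooth functionals, which is discussed in Section 2.4.

Section 2 states the results. Section 3 constructs the learning rules behind the lower bounds, and Section 4 discusses the assumptions. The longer proofs are in the appendix.

## 2 Main Results

Patterns are real numbers and $0<\alpha\le1/2$. A *problem* is a pair $(\mathbf P_0,\mathbf P_1)$ of class-conditional distributions that satisfies the two assumptions of [1]:

**A1** $\mathbf P_0$ and $\mathbf P_1$ have Lebesgue densities $h_0$ and $h_1$.

**A2** For every $\lambda>0$, the set $\{h_1=\lambda h_0\}$ is null under both distributions.

For a classifier $f$, put $R_0(f)=\mathbf P_0(f=1)$ and $R_1(f)=\mathbf P_1(f=0)$. Let $f^*_\alpha$ minimize $R_1$ subject to $R_0\le\alpha$, chosen so that $R_0(f_\alpha^*)=\alpha$, and let $\beta_\alpha=R_1(f_\alpha^*)$.

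**Definition 1.** An *NP measure* is a continuous function $\Phi:[0,1]^2\to\mathbb R$ such that

- **(P1)** $\Phi(a,b)=b$ whenever $a\le\alpha$;
- **(P2)** in every problem, $f^*_\alpha$ minimizes $\Phi(R_0(f),R_1(f))$ over all classifiers.

Property (P2) is the basic requirement of [1]. Property (P1) fixes the units, and says that classifiers meeting the constraint are judged by their false negatives alone. Define

$$\psi_0(a)=(1-\alpha/a)_+,\qquad \psi_0(0)=0.$$

**Lemma 1.** *Every NP measure satisfies $\Phi(a,0)\ge\psi_0(a)$. Conversely, if $\psi\ge\psi_0$ is continuous and vanishes on $[0,\alpha]$, then $b+\psi(a)$ is an NP measure.*

*Proof.* Fix $a\in(0,1)$ and let $\mathbf P_0$ be uniform on $[0,1]$. Let $h_1$ be positive and strictly decreasing on $[0,1]$, and let it tend to $a^{-1}\mathbb I_{[0,a]}$ in $L^1$. The score of $f^*_\alpha=\mathbb I_{[0,\alpha]}$ tends to $\psi_0(a)$, and the score of $\mathbb I_{[0,a]}$ tends to $\Phi(a,0)$. The first claim follows from (P2).

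For the converse, let $f$ have rates $(a,b)$. If $a\le\alpha$ then $b\ge\beta_\alpha$. If $a>\alpha$, the randomized test $(\alpha/a)f$ has size $\alpha$. The Neyman-Pearson lemma then gives $\beta_\alpha\le1-(\alpha/a)(1-b)\le b+\psi_0(a)$. □

In particular, (1) is an NP measure.

We now describe the evaluation task. Fix training sizes $n_0,n_1\ge0$ and spare sizes $t_0,t_1\ge1$, and write $t=t_0$. A *dataset* consists of $n_y+t_y$ independent draws from $\mathbf P_y$, for $y=0,1$. There are $m$ independent datasets, each from its own problem. A learning rule, applied to the first $n_y$ points of each class in dataset $j$, returns a classifier $f_j$. Its average score is

$$\theta=\frac1m\sum_{j=1}^m\Phi\big(R_0(f_j),R_1(f_j)\big),$$

with the rates of $f_j$ computed in problem $j$. An *evaluator* $\widehat\theta$ is any measurable function of the $m$ complete datasets. Define

$$\Delta_m(\Phi)=\sup_{\text{rule}}\ \inf_{\widehat\theta}\ \sup_{\text{problems}}\ \mathbf E\,|\widehat\theta-\theta| .$$

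The evaluator is chosen after the rule. It may therefore use cross-validation, the bootstrap, or a mathematical analysis of the rule. The case $n_0=n_1=0$ is that of a fixed classifier with independent test samples.

All results below hold for all $n_0$ and $n_1$. The letters $c$ and $C$ denote positive universal constants.

### 2.1 Unlimited datasets

Let $\mathcal A(\Phi)$ be the uniform distance on $[0,1]^2$ from $\Phi$ to the polynomials of degree at most $t_0$ in $a$ and at most $t_1$ in $b$.

**Theorem 1.** *For every continuous $\Phi$ and every $m$, $\Delta_m(\Phi)\ge\mathcal A(\Phi)$. Moreover, $\Delta_m(\Phi)\to\mathcal A(\Phi)$ as $m\to\infty$.*

The limit is attained using held-out errors alone, and it does not depend on the training sizes. We next minimize it over $\Phi$. Let $T_k$ be the Chebyshev polynomial of degree $k$, and set

$$\epsilon_t=\frac12\,\max_{s>0}\left(\frac{\tanh s}{\cosh ts}\right)^2 .$$

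**Theorem 2.** *The minimum of $\mathcal A(\Phi)$ over all NP measures equals $\epsilon_t$. It is attained by*

$$\Phi(a,b)=b+\max\big\{\psi_0(a),\ \epsilon_t\,(T_t(2a/\alpha-1)-1)\big\}. \tag{2}$$

*The sequence $t^2\epsilon_t$ increases from $1/8$ at $t=1$ to the limit $\frac12\max_x(x/\cosh x)^2=0.2196\ldots$*

The optimum does not depend on $\alpha$. The lower bound applies to ranking as well as to estimation. By a *population* we mean a probability distribution over problems.

**Corollary 1.** *Let $\Phi$ be an NP measure and $\eta>0$. There are two learning rules and two populations with the following properties.*

- *A dataset from a randomly drawn problem has the same distribution under both populations.*
- *The mean score of the first rule minus that of the second is at most $-\epsilon_t+\eta$ under one population, and at least $\epsilon_t-\eta$ under the other.*

Thus no number of datasets allows these two rules to be ranked more reliably than by a coin toss.

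### 2.2 Finitely many datasets

Put

$$L=\log(em),\qquad \zeta=\frac{L}{\alpha t},\qquad w=\min\{1,\sqrt\zeta\},\qquad D=\left\lceil\frac{L}{\log(2+\zeta)}\right\rceil .$$

**Theorem 3.** *Every NP measure satisfies*

$$\Delta_m(\Phi)\ \ge\ c\left(\frac{w}{D^2}+\frac1{t^2}+\frac1{\sqrt{mt_1}}\right). \tag{3}$$

*For every $\alpha$, $m$ and $t$, there is an NP measure, nondecreasing in both arguments, for which the reverse inequality holds with $C$ in place of $c$. The upper bound is achieved by an evaluator that uses only the held-out errors of $f_1,\dots,f_m$.*

The last term in (3) is the usual cost of estimating the mean false negative rate. The first two terms together have the following order.

| Range | Order of $w/D^2+1/t^2$ |
|---|---|
| $L\le\alpha t$ | $(\alpha t)^{-1/2}L^{-3/2}$ |
| $L>\alpha t$ and $D\le t$ | $D^{-2}$ |
| $D>t$ | $t^{-2}$ |

### 2.3 The NP score

**Proposition 1.** *The NP score (1) satisfies*

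$$\Delta_m(\mathcal E)\ \ge\ c\left(\frac wD+\min\Big\{1,\frac1{t\sqrt\alpha}\Big\}\right).$$

When $t_1$ is large enough that the last term of (3) is negligible, the NP score is therefore suboptimal by a factor of order at least $\min\{D,t\}$. To reach a small error $\epsilon$ with unlimited datasets, it needs $t$ of order at least $1/(\epsilon\sqrt\alpha)$. The measure (2) needs only $t\ge0.47/\sqrt\epsilon$, at every level $\alpha\le 1/2$.

### 2.4 Relation to previous work

Scott [1] bounds the mean squared error of the plug-in score for one classifier and one test sample, and observes that it is biased near $R_0=\alpha$. He also finds that a smoothed score appears to require the unknown likelihood ratio threshold. He gives no lower bounds. Kalan and Kpotufe [4] give minimax lower bounds for NP learning, which is a different task from evaluation.

For fixed classifiers, the average NP score is essentially an $L^1$ distance from a known vector. Estimation of such functionals by polynomial approximation, with lower bounds by moment matching, is due to Lepski, Nemirovski and Spokoiny [5] and Cai and Low [6]. Jiao, Han and Weissman [7] treat count data. A limiting error of order $1/t$ for learning populations of binomial parameters appears in [8, 9]. When $n_0=n_1=0$, Theorem 1 is the standard duality behind these works, and Proposition 1 has close counterparts in them.

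One-sided moment matching was used for testing positivity by Juditsky and Nemirovski [10] and by Blanchard, Carpentier and Gutzeit [11]. The logarithmic exponent $3/2$ already occurs in the Gaussian lower bound of [11]. Wu and Yang [12] exploit the growth of Chebyshev polynomials outside an interval to estimate support size. Our evaluator follows the two-stage pattern of [7], first locating the parameter and then estimating a polynomial.

Lower bounds for evaluating learning rules have mostly concerned the conventional risk on one dataset. Luo and Barber [13] consider tests with black-box access to the rule. Nachum, Urbanke and Weinberger [14] study the $k$-fold estimator. Gastpar et al. [15] use linear functions over finite fields to hide a rule's risk from its training sample, an idea related to the parity construction below. For the average conventional risk these obstacles disappear as $m\to\infty$, as long as each dataset has a spare point of each class.

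We add two things to this literature. The functional is itself optimized, over all NP measures, with an exact answer for unlimited datasets and matching bounds for finite $m$. The lower bounds also hold for trained classifiers, against evaluators that know the rule and see the training data.

## 3 Rules That Hide Their Error Rates

The lower bounds need rules whose training data reveal little about their error rates. We build them by additive secret sharing, the simplest form of the idea in [16].

### 3.1 Realizing a table of predictions

Let $I_0$ and $I_1$ be disjoint sets of $M$ *individuals* each, with $M$ large. A *query* is a pair $(S,i)$, where $S$ contains $n_y$ members of each $I_y$ and $i\notin S$. A *table* $\Gamma$ assigns a bit to each query. A *cohort* is a set $U$ with $n_y+t_y$ members of each $I_y$. We write $\Gamma_U$ for the restriction of $\Gamma$ to queries with $S\cup\{i\}\subset U$.

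**Lemma 2.** *For each $M$ there is one learning rule, and for each table $\Gamma$ a random problem, such that:*

1. *Each class $y$ observation belongs to an individual drawn independently and uniformly from $I_y$.*
2. *If the training points belong to distinct individuals forming a set $S$, the trained classifier gives the label $\Gamma(S,i)$ to all points of each individual $i\notin S$.*
3. *Condition on the individuals drawn in a dataset, and let $U$ be a cohort containing them. The law of the dataset depends on $\Gamma$ only through $\Gamma_U$.*

*Proof.* Independently for each query $(S,i)$, give one bit, called a share, to each member of $S\cup\{i\}$. Draw these shares uniformly subject to their parity being $\Gamma(S,i)$. The *record* of an individual consists of its name and all its shares. Number all possible records by distinct integers.

An individual with record number $k$ occupies the interval $[k,k+1)$. Let $\mathbf P_y$ be uniform on the intervals occupied by $I_y$. The two densities have disjoint supports, so **A1** and **A2** hold.

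The rule reads records from the integer parts of the training points and of the point to be classified. If their names form a query, it returns the parity of their shares for that query. Otherwise it returns 0. This proves the first two claims.

For the third, consider a query with a member outside $U$. Its shares held inside $U$ form a proper subset of its shares, so they are independent fair bits whatever $\Gamma$ is. The shares of all other queries can be generated from $\Gamma_U$. □

A random table thus defines a population.

### 3.2 Two random tables

**Lemma 3.** *For each distribution $\mu$ on $[0,1]^2$ there are populations, indexed by $M$, under which the rates $(R_0,R_1)$ of the trained classifier converge in law to $\mu$ as $M\to\infty$. For each $M$, the law of a dataset depends on $\mu$ only through the moments $\int a^kb^l\,d\mu$ with $k\le t_0$ and $l\le t_1$.*

*Proof.* Draw $(a_S,b_S)\sim\mu$ independently for every $S$. Given these, draw the bits $\Gamma(S,i)$ independently, with mean $a_S$ for $i\in I_0$ and mean $1-b_S$ for $i\in I_1$. The training individuals are distinct with probability tending to one, so convergence follows from the law of large numbers.

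Inside a cohort, each $S$ occurs in exactly $t_0$ queries of class 0 and $t_1$ queries of class 1. The joint law of these bits is determined by the stated moments, and different sets $S$ are independent. Now apply part 3 of Lemma 2. □

For finite $m$ we need a table that gives little information even about the low moments.

**Lemma 4.** *There is a number $0<\tau\le6t$, depending only on $n_0$ and $t$, with the following property. Let $\mu_0,\mu_1$ be distributions on $[0,\infty)$. Under $\mu_h$, draw $\lambda_1,\dots,\lambda_m$ independently from $\mu_h$, and then independent $Z_j\sim\mathrm{Poisson}(\tau\lambda_j)$. Let $\delta$ be the total variation distance between the two laws of $(Z_1,\dots,Z_m)$, and put $\vartheta=\frac1m\sum_j\Phi(1-e^{-\lambda_j},0)$. Then for every continuous $\Phi$, every $v\in\mathbb R$ and every $g>0$,*

$$\Delta_m(\Phi)\ge\frac g4\Big(\mathbf P_{\mu_0}(\vartheta\le v)+\mathbf P_{\mu_1}(\vartheta\ge v+g)-1-\delta\Big). \tag{4}$$

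*The same holds with $\Phi(0,1-e^{-\lambda_j})$ in the definition of $\vartheta$, for some $\tau\le 6t_1$.*

*Proof.* Write $n=n_0$ and $k=\lceil(n+1)/t\rceil$, so that $(k-1)t\le n<kt$. For each dataset draw $\lambda\sim\mu_h$. Give every $k$-subset $B$ of $I_0$ an independent Poisson count with mean $\lambda/\binom n{k-1}$. For $i\in I_0$, set $\Gamma(S,i)=1$ exactly when some $B$ with $i\in B\subset S\cup\{i\}$ has a positive count. For $i\in I_1$, set $\Gamma(S,i)=1$.

For fixed $S$, different $i\in I_0$ involve disjoint families of $\binom n{k-1}$ sets. Hence, given $\lambda$, the rates of the trained classifier converge in probability to $(1-e^{-\lambda},0)$. It follows that $\theta$ converges in law to $\vartheta$ as $M\to\infty$.

The restriction $\Gamma_U$ is a function of the counts of $\binom{n+t}k$ sets. Given their total, these counts are multinomial and their law does not involve $\lambda$. The total is Poisson with mean $\tau\lambda$, where

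$$\tau=\frac{\binom{n+t}{k}}{\binom n{k-1}}=\frac{n+t}k\prod_{i=0}^{k-2}\Big(1+\frac{t-1}{n-i}\Big)\le2et\le 6t .$$

The bound uses $(n+t)/k\le2t$ and $n-i>(k-1)(t-1)$. By Lemma 2, the two laws of the $m$ datasets are therefore within $\delta$ in total variation.

For any evaluator, then,

$$\mathbf P_{\mu_0}(\widehat\theta<v+g/2)+\mathbf P_{\mu_1}(\widehat\theta\ge v+g/2)\le1+\delta .$$

Fix $\eta>0$. The probabilities of $|\widehat\theta-\theta|\ge g/2-\eta$ under the two populations sum to at least the bracket in (4), up to a term that vanishes as $M\to\infty$ uniformly in $\widehat\theta$. Letting $M\to\infty$ and then $\eta\to0$ proves (4). Exchanging the classes and the labels proves the last claim. □

## 4 Extensions

### 4.1 Penalizing classifiers that meet the constraint

Suppose (P1) is weakened to $\Phi(\alpha,b)=b$. The proof of Lemma 1 still gives $\Phi(a,0)\ge\psi_0(a)$, with equality at $a=\alpha$. So $\Phi(\cdot,0)$ is not differentiable at $\alpha$, and $\mathcal A(\Phi)>0$. By Theorem 1, consistent evaluation remains impossible.

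The uniform bound $\epsilon_t$, however, does need (P1). The measure $b+\max\{\psi_0(a),\gamma(a-\alpha)^2\}$ satisfies (P2) and lies within $1/(4\gamma\alpha^2)$ of a quadratic. It achieves this by heavily penalizing classifiers for having few false positives, which [1] regards as a defect.

### 4.2 Expected scores

One may replace $\theta$ by its expectation over the training samples. The lower bound of Theorem 1 is proved by comparing means, so it holds for this target too. Every NP measure then still has error at least $\epsilon_t$.

### 4.3 Limitations

The bounds are worst case over learning rules. For a stable rule, or a rule with a small hypothesis class, the training sample can be informative. The optimal measures depend on the sample sizes and can penalize large violations severely. They mark the limit of possible improvement, and we make no claim about their convenience in practice.

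## A Proofs

We use the following consequence of the Hahn-Banach and Riesz theorems. Let $V$ be a finite-dimensional space of continuous functions on a compact set, containing the constants. If a continuous function $F$ is at uniform distance $A$ from $V$, there are probability measures $\mu_0,\mu_1$ that agree on $V$ and satisfy

$$\int F\,d(\mu_1-\mu_0)=2A. \tag{5}$$

### A.1 Proof of Theorem 1

Apply (5) to $\Phi$ and the polynomials that define $\mathcal A(\Phi)$. Draw the $m$ problems independently from the population that Lemma 3 associates with $\mu_h$. We may assume that $\widehat\theta$ takes values in the range of $\Phi$. Its mean is the same for $h=0$ and $h=1$, while the means of $\theta$ differ by $2\mathcal A(\Phi)+o(1)$ as $M\to\infty$. For one value of $h$, therefore, $\mathbf E|\widehat\theta-\theta|\ge\mathcal A(\Phi)-o(1)$.

For the upper bound, let $Q$ be a best approximating polynomial. Given the training sample, a product of $k$ distinct held-out false positive indicators and $l$ distinct held-out false negative indicators has mean $R_0^kR_1^l$. Thus $Q(R_0,R_1)$ has a conditionally unbiased estimate, bounded by a constant that depends only on $Q$. Averaging these estimates gives error at most $\mathcal A(\Phi)+O(m^{-1/2})$. □

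### A.2 Proofs of Theorem 2 and Corollary 1

**Lemma 5.** *Let $J=[l,l+W]$, let $k\ge1$ be an integer, and let $z=l+W\cosh^2s$ with $s>0$. There are probability measures $\mu_0$ on $J$ and $\mu_1$ on $J\cup\{z\}$ that have the same first $k$ moments and satisfy $\mu_1(\{z\})=1/\cosh^2(ks)$.*

*Proof.* Let $x_0,\dots,x_k$ be the points of $J$ where $T_k(2(x-l)/W-1)=\pm1$. Lagrange interpolation gives $Q(z)=\sum_ic_iQ(x_i)$ for all $Q$ of degree at most $k$. The coefficients $c_i$ alternate in sign and the one at the rightmost node is positive, just like the values of $T_k$. Hence

$$\sum_i c_i=1,\qquad \sum_i|c_i|=T_k(\cosh2s)=\cosh2ks .$$

The measures $\sum_i(c_i)_+\delta_{x_i}$ and $\delta_z+\sum_i(-c_i)_+\delta_{x_i}$ agree on these polynomials. Each has mass $(1+\cosh 2ks)/2=\cosh^2ks$. Normalize them. □

*Proof of Theorem 2.* The logarithmic derivative of $\tanh s/\cosh ts$ is

$$\frac1{\sinh s\cosh s}-t\tanh ts\ \le\ \frac{1-\sinh^2s}{\sinh s\cosh s}.$$

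A maximizer $s$ therefore has $\cosh^2s\le2$, so $z=\alpha\cosh^2s\le1$. Apply Lemma 5 with this $s$, with $J=[0,\alpha]$ and with $k=t$. Since $\psi_0(z)=\tanh^2s$, (P1) and Lemma 1 give

$$\int\Phi(a,0)\,d\mu_0=0,\qquad\int\Phi(a,0)\,d\mu_1\ge\frac{\tanh^2s}{\cosh^2ts}=2\epsilon_t . \tag{6}$$

Polynomials of degree at most $t$ have equal integrals under the two measures. Hence $\mathcal A(\Phi)\ge\epsilon_t$.

For the converse, put $Q(a)=\epsilon_tT_t(2a/\alpha-1)$ and $\psi=\max\{\psi_0,Q-\epsilon_t\}$. On $[0,\alpha]$ we have $|Q|\le\epsilon_t$, so $\psi=0$ there. By Lemma 1, (2) is an NP measure. At any point $a=\alpha\cosh^2s$ of $[\alpha,1]$,

$$\psi_0(a)=\tanh^2s\le2\epsilon_t\cosh^2ts=Q(a)+\epsilon_t .$$

Thus $|\psi-Q|\le\epsilon_t$ on $[0,1]$, and the polynomial $b+Q(a)$ is within $\epsilon_t$ of (2).

Finally, $t^2\epsilon_t=\frac12\max_x\big(t\tanh(x/t)/\cosh x\big)^2$, and $t\tanh(x/t)$ increases to $x$ as $t$ grows. For $t=1$ the maximum is at $\sinh x=1$, which gives $1/8$. □

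*Proof of Corollary 1.* Apply Lemma 3 to the measures in (6), placed on the line $b=0$. Take the rule of Lemma 2 as the first rule. As $M\to\infty$, its mean score tends to $0$ under one population and to at least $2\epsilon_t$ under the other.

The second rule ignores its training data. It outputs 1 exactly when the pattern's record names a member of $I_1$ and the pattern's fractional part is at least $\epsilon_t$. Its rates are always $(0,\epsilon_t)$, so its score is $\epsilon_t$. □

### A.3 Lower bound in Theorem 3

Theorems 1 and 2 give $\Delta_m(\Phi)\ge1/(8t^2)$.

For the last term of (3), use the second form of Lemma 4 with point masses at $1$ and $1+\eta$, where $\eta=1/(4\sqrt{mt_1})$. The Kullback-Leibler divergence is at most $m\tau\eta^2\le3/8$, so $\delta\le1/2$ by Pinsker's inequality. By (P1), the two values of $\vartheta$ differ by $e^{-1}(1-e^{-\eta})\ge c\eta$.

It remains to obtain the term $w/D^2$. Put

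$$\lambda_*=-\log(1-\alpha)\in[\alpha,2\alpha],\qquad W=w\lambda_*/20 .$$

**Lemma 6.** *If $\mu_0$ and $\mu_1$ are supported on $[\lambda_*-W,\lambda_*+W]$ and have the same first $4D$ moments, then $\delta\le1/16$ in the first form of Lemma 4.*

*Proof.* Let $z=\lambda_*+W$, and let $\Lambda_\lambda$ be the density of $\mathrm{Poisson}(\tau\lambda)$ relative to $\mathrm{Poisson}(\tau z)$. Under the latter law, $\mathbf E\Lambda_\lambda\Lambda_{\lambda'}=\exp(\tau(\lambda-z)(\lambda'-z)/z)$. By Cauchy-Schwarz, the total variation distance $\delta_1$ for one coordinate satisfies

$$\delta_1^2\le\frac14\sum_{k\ge0}\frac{(\tau/z)^k}{k!}\Big(\int(\lambda-z)^k\,d(\mu_1-\mu_0)\Big)^2\le\sum_{k>4D}\frac{A^k}{k!},\qquad A=\frac{4\tau W^2}{\lambda_*}.$$

We have $A\le0.12\min\{\alpha t,L\}$. Also

$$\frac{\min\{\alpha t,L\}}D\le\frac{\log(2+\zeta)}{\max\{1,\zeta\}}\le\frac3{\sqrt{2+\zeta}} .$$

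Hence $q=eA/(4D)\le\frac14(2+\zeta)^{-1/2}$, and $\delta_1^2\le\sum_{k>4D}q^k\le q^{4D}$. This gives $\delta_1\le16^{-D}(2+\zeta)^{-D}\le e^{-L}/16$. Finally, $\delta\le m\delta_1$. □

Apply Lemma 5 with $J=[\lambda_*-W,\lambda_*]$, $k=4D$ and $s=1/k$. The exterior point $z$ satisfies $W/k^2\le z-\lambda_*\le W$, so Lemma 6 applies. Under $\mu_0$ every false positive rate $1-e^{-\lambda_j}$ is at most $\alpha$, so $\vartheta=0$.

Under $\mu_1$, each $\lambda_j$ equals $z$ with probability $1/\cosh^2(1)>2/5$. A random variable in $[0,1]$ with mean at least $2/5$ is at least $1/5$ with probability at least $1/4$. So with that probability, at least a fifth of the $\lambda_j$ equal $z$. The rate $p=1-e^{-z}$ satisfies $p\le2\alpha$ and

$$p-\alpha=(1-\alpha)\big(1-e^{-(z-\lambda_*)}\big)\ge(z-\lambda_*)/4 .$$

Lemma 1 then gives $\Phi(p,0)\ge cw/D^2$. All other terms of $\vartheta$ are zero. We may therefore use (4) with $v=0$, with $g$ of order $w/D^2$, and with the bracket at least $3/16$. □

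### A.4 Upper bound in Theorem 3

We take $\Phi(a,b)=b+\psi(a)$. Condition on the training samples. Averaging the held-out false negative frequencies estimates the mean of $R_1(f_j)$ with error at most $1/(2\sqrt{mt_1})$.

Each dataset also supplies $t$ independent Bernoulli variables with mean $p=R_0(f_j)$. We construct $\psi$ together with a statistic $g$ of these variables, and average $g$ over the datasets. The resulting error is at most the largest bias of $g$ for $\psi(p)$, plus its largest standard deviation divided by $\sqrt m$.

As a function of $\sqrt p$, $\psi_0$ has Lipschitz constant $2/\sqrt\alpha$. Moreover, $(\sqrt{\widehat p}-\sqrt p)^2\le(\widehat p-p)^2/p$. A frequency $\widehat p$ based on $\ell$ trials therefore satisfies

$$\|\psi_0(\widehat p)-\psi_0(p)\|_2\le\sigma_\ell:=\min\{1,2/\sqrt{\alpha\ell}\}. \tag{7}$$

Let

$$\ell=\lfloor t/2\rfloor,\qquad d=\min\Big\{\ell,\Big\lfloor \frac{L}{1500\log(2+\zeta)}\Big\rfloor\Big\}.$$

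If $d=0$, then $t=1$ or $D\le1500$. In that case take $\psi=\psi_0$ and its plug-in estimate from all $t$ trials. The error is at most $\sigma_t\le2w$, which suffices.

Now assume $d\ge1$. In this subsection put

$$K=\frac L3,\quad\rho=\sqrt{K/\ell},\quad W=\min\{\alpha,4\rho\sqrt\alpha\},\quad r=\frac W{\alpha d^2},\quad H=e^{K/10}.$$

Then $K\ge200d$ and $\rho^2/\alpha\le\zeta$. Consequently

$$r\le \frac{4w}{d^2}\le C\Big(\frac w{D^2}+\frac1{t^2}\Big),\qquad\sigma_\ell\le \frac W\alpha\le rH,\qquad H\le2\sqrt m .$$

It is enough to achieve bias at most $5r$ and standard deviation at most $4rH$.

*Step 1: a polynomial.* Define $P(p)=1+T_d(1+2(p-\alpha)/W)$. It takes values in $[0,2]$ on $[\alpha-W,\alpha]$. Its coefficients in powers of $p-\alpha$ are nonnegative, because all roots of $T_d$ are real and less than 1. Since $T_d'(1)=d^2$,

$$P\text{ is increasing and } rP\ge\psi_0\text{ on }[\alpha,1]. \tag{8}$$

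Let $\xi_1,\dots,\xi_\ell$ be the first $\ell$ trials. For $k\le d$, let $U_k$ be the average of $\prod_{i\in E}(\xi_i-\alpha)$ over all $k$-subsets $E$ of $\{1,\dots,\ell\}$. Its mean is $(p-\alpha)^k$. Expanding in the orthogonal products of the variables $\xi_i-p$, and using $\binom kj/\binom\ell j\le(k/\ell)^j$, gives

$$\mathbf EU_k^2=\sum_{j=0}^k\binom kj^2\binom\ell j^{-1}(p-\alpha)^{2(k-j)}\big(p(1-p)\big)^j\le\Big((p-\alpha)^2+\frac{kp}\ell\Big)^k .$$

Thus $\|U_k\|_2\le v^k$, where $v=|p-\alpha|+\rho\sqrt p$.

Replacing each $(p-\alpha)^k$ in $P$ by $U_k$ gives an unbiased estimate $\widehat P$. Because the coefficients are nonnegative,

$$B(p):=\|\widehat P\|_2\le1+T_d(1+2v/W)\le(2+4v/W)^d .$$

Write $u=|\sqrt p-\sqrt\alpha|/\rho$. Then

$$v\le(1+u)^2(\rho\sqrt\alpha+\rho^2)\le2(1+\zeta)(1+u)^2W .$$

Using $\log(10(1+\zeta))\le5\log(2+\zeta)$ and the choice of $d$, we obtain

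$$|P(p)|\le B(p)\le\big(10(1+\zeta)(1+u)^2\big)^d\le e^{K(1+u)/100}. \tag{9}$$

*Step 2: the statistic.* Let $\widehat p$ be the frequency in the first $\ell$ trials, and $\widehat q$ the frequency in the next $\ell$. Call $\widehat q$ *low* if $\sqrt{\widehat q}<\sqrt\alpha-\rho$, *high* if $\sqrt{\widehat q}>\sqrt\alpha+\rho$, and *middle* otherwise. Set

$$g=r\widehat P\,\mathbb I_{\rm middle}+\big(rH+\psi_0(\widehat p)\big)\,\mathbb I_{\rm high}.$$

Chernoff's bound, with $\mathrm{KL}(q\|p)\ge(\sqrt q-\sqrt p)^2$, shows that each one-sided deviation of $\sqrt{\widehat q}$ from $\sqrt p$ by $x\rho$ has probability at most $e^{-Kx^2}$.

Let $\pi(p)$ denote $\mathbf P(\text{not low})$ for $p<\alpha$, and $\mathbf P(\text{not high})$ for $p\ge\alpha$. Then $\mathbf P(\text{middle})\le\pi$, and $\pi\le e^{-K(u-1)^2}$ when $u\ge1$. By (9),

$$B\le H\ \text{ if }u\le2,\qquad B\sqrt\pi\le1\ \text{ if }u\ge2. \tag{10}$$

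*Step 3: its mean.* Let $h(p)=\mathbf E\psi_0(\widehat p)$. This function is nondecreasing, and by (7) it is within $rH$ of $\psi_0$. The two groups of trials are independent, so

$$G(p):=\mathbf Eg=rP(p)\,\mathbf P(\text{middle})+\big(rH+h(p)\big)\,\mathbf P(\text{high}).$$

Suppose $p\le\alpha$. Either $p\ge\alpha-W$, in which case $|P|\le2$, or $u\ge2$, in which case (10) applies. So the first term has absolute value at most $2r$. The second is at most $2rHe^{-K}$. Hence

$$|G|\le4r\quad\text{on }[0,\alpha]. \tag{11}$$

Suppose $p\ge\alpha$. Both $rP$ and $rH+h$ are at least $\psi_0$. By (8) and (9), $\psi_0\,\mathbf P(\text{low})\le rPe^{-K(1+u)^2}\le r$. Hence

$$G\ge\psi_0-r\quad\text{on }[\alpha,1]. \tag{12}$$

*Step 4: the measure.* For $p\ge\alpha$, define $G_1$ as $G$ with $P$ replaced by $\min\{P,H\}$. If $P>H$ then $u>2$, so (10) gives $0\le G-G_1\le r$.

The function $G_1(p)$ is the expectation of a quantity equal to $0$, $r\min\{P(p),H\}$ or $rH+h(p)$, according as $\widehat q$ is low, middle or high. That quantity is nondecreasing in both $\widehat q$ and $p$. Since $\widehat q$ increases stochastically with $p$, $G_1$ is nondecreasing.

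Let $\psi=0$ on $[0,\alpha]$, and $\psi=\max\{\psi_0,G_1-4r\}$ on $[\alpha,1]$. By (11), the two definitions agree at $\alpha$. Thus $\psi$ is continuous and nondecreasing, and Lemma 1 shows that $b+\psi(a)$ is an NP measure. From (11), (12) and $0\le G-G_1\le r$, we get $|G-\psi|\le5r$ everywhere.

*Step 5: the variance.* Write

$$g-\psi_0(p)=r\widehat P\,\mathbb I_{\rm middle}+\big(rH+\psi_0(\widehat p)-\psi_0(p)\big)\mathbb I_{\rm high}-\psi_0(p)\,\mathbb I_{\rm not\ high}.$$

The first term has $L^2$ norm at most $rB\sqrt\pi\le rH$, by (10). The second has norm at most $2rH$, by (7). The third vanishes for $p\le\alpha$, and otherwise has norm at most $rP\sqrt\pi\le rH$, by (8) and (10). So the standard deviation of $g$ is at most $4rH$. □

### A.5 Proof of Proposition 1

**Lemma 7.** *Let $F$ be $2\pi$-periodic with Lipschitz constant $\Lambda$. Suppose that for some $x_0$,*

$$F(x_0+h)+F(x_0-h)-2F(x_0)\ge\Lambda h/8\qquad\text{for }0<h\le h_0 .$$

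*Then every trigonometric polynomial $G$ of degree at most $k$, where $k\ge1$, satisfies $\|F-G\|_\infty\ge c\Lambda\min\{h_0,1/k\}$.*

*Proof.* Put $\epsilon=\|F-G\|_\infty$. Bernstein's inequality states that $\|G''\|_\infty\le k\|G'\|_\infty$. A Taylor expansion with step $1/k$ then gives $\|G'\|_\infty\le\Lambda+2k\epsilon+\frac12\|G'\|_\infty$. Thus $\|G''\|_\infty\le2k\Lambda+4k^2\epsilon$. Comparing the second differences of $F$ and $G$ yields

$$\Lambda h/8\le4\epsilon+h^2(2k\Lambda+4k^2\epsilon).$$

With $h=\min\{h_0,1/(32k)\}$, this gives $\epsilon\ge\Lambda h/80$. □

We first bound $\mathcal A(\mathcal E)$. The function $(a-\alpha)_+/\alpha$ differs from $(1-a/\alpha)_+$ by a linear function. Substitute $a=\sin^2x$, and put $F(x)=(1-\sin^2x/\alpha)_+$. Its Lipschitz constant is at most $\Lambda=2/\sqrt\alpha$. For $x_0=h_0=\arcsin\sqrt\alpha$ and $h\le h_0$, we have $F(x_0)=0$, $F(x_0+h)\ge0$, and

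$$F(x_0-h)=\frac{\sin h\,\sin(2x_0-h)}\alpha\ge\frac{\Lambda h}4 .$$

Lemma 7 with $k=2t$ gives $\mathcal A(\mathcal E)\ge c\min\{1,1/(t\sqrt\alpha)\}$. Theorem 1 transfers this bound to $\Delta_m(\mathcal E)$.

For the term $w/D$, take $\lambda_*$ and $W$ from Section A.3, and let $\varphi(\lambda)=(1-e^{-\lambda}-\alpha)_+/\alpha$. Lemma 7 applies to $F(x)=\varphi(\lambda_*+W\sin x)$, with $\Lambda=W/\alpha$, $x_0=0$ and $h_0=1$. By (5), there are measures $\mu_0,\mu_1$ on $[\lambda_*-W,\lambda_*+W]$ with the same first $4D$ moments and

$$\gamma:=\int\varphi\,d(\mu_1-\mu_0)\ge\frac{cW}{\alpha D}.$$

On this interval $0\le\varphi\le W/\alpha$, so $\vartheta$ has variance at most $W^2/(\alpha^2m)$ under either measure. Since $D\le3\log(em)$, there is a universal $m_0$ such that, for $m\ge m_0$, Chebyshev's inequality places $\vartheta$ within $\gamma/4$ of its mean with probability at least $3/4$. Lemmas 4 and 6, with $g=\gamma/2$, now give $\Delta_m(\mathcal E)\ge cw/D$.

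For $m<m_0$, $D$ is bounded, and the same conclusion follows from (3). □
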